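# Sharp conditions for the secant method on one-dimensional Lipschitz equations

Claude

*Autonomous unpublished manuscript*

**Summary.** Potra, Qi and Sun proved that the secant method converges superlinearly at a zero of a semismooth function of one variable with nonzero lateral derivatives. We determine how far semismoothness can be relaxed. The lateral derivatives are replaced by two intervals of positive slopes. For every pair of intervals we decide whether the method is locally convergent, and whether it is R-superlinearly convergent, for all Lipschitz functions with such slopes. Whenever the convergence criterion is violated, there is such a function, smooth except at its zero, for which the method fails from almost every start. In particular, a Clarke derivative $[\ell,L]\subset(0,\infty)$ at the zero guarantees local convergence if $L/\ell<3+\sqrt5$, and this constant is optimal. We also give exact criteria for the modified secant method of Potra, Qi and Sun and for slopes of opposite signs.

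## 1. Introduction

The secant method for a scalar equation $F(x)=0$ is

$$x^{k+1}=x^k-\frac{F(x^k)}{\delta F(x^k,x^{k-1})},\qquad \delta F(x,y)=\frac{F(x)-F(y)}{x-y}. \tag{1.1}$$

Potra, Qi and Sun [10] studied it with the starting rule

$$x^{-1}=x^0+\varepsilon|F(x^0)|F(x^0), \tag{1.2}$$

where $\varepsilon>0$ is fixed. They assumed that $F$ is semismooth at a zero $x^*$, with nonzero lateral derivatives. They obtained 3-step Q-superlinear convergence when these derivatives have the same sign, and 2-step Q-superlinear convergence otherwise. They also gave a Q-superlinearly convergent modification. Their proofs use the fact that divided differences have a limit on each side of $x^*$. We ask how much the divided differences may oscillate instead.

For Newton's method, Kummer [9] constructed a Lipschitz function with a regular zero on which the iteration fails from almost every starting point. For the secant method there are further results under semismoothness [1], under curvature assumptions [7], and for nondifferentiable operators whose divided differences vary little [8]. If the divided differences lie in $[\ell,L]$ and $\kappa=L/\ell$, a single step can multiply the error by $\kappa-1$. Arguments based on contraction at every step therefore stop at $\kappa=2$, as does the Q-linear estimate in [10, Theorem 3.2].

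In the other direction, the secant method can cycle. Cycles of period four, and their connection with the golden ratio, appear in work on the dynamics of the secant map [3,6]. Burdakov, Dai and Huang [4] found such a cycle for the Barzilai–Borwein method [2] on a strongly convex function of one variable, where that method is the secant method applied to the derivative. These examples are smooth, so they do not contradict local convergence at a simple zero. To our knowledge the boundary between convergence and failure has not been determined. We show that it is attained by cycles of period four. The idea of placing cycles at a sequence of scales is taken from Kummer's example.

In section two we associate an explicit number $\Gamma$ with the intervals $[\ell_-,L_-]$ and $[\ell_+,L_+]$ of positive slopes on the two sides of $x^*$. In section three we prove local R-linear convergence when $\Gamma<1$. We also show that R-superlinear convergence is guaranteed exactly when $\min L_\pm=\min\ell_\pm$. Thus only the flatter side needs to be semismooth.

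In section four we construct, whenever $\Gamma\ge1$, a function for which the iterates stay away from $x^*$ for almost every start. We deduce a criterion that involves only the ratios $\lambda_\pm=L_\pm/\ell_\pm$. With $\varphi=(1+\sqrt5)/2$, local convergence is guaranteed for all relative positions of the two intervals if and only if

$$\Phi(\lambda_-,\lambda_+):=\varphi\Big(\frac1{\lambda_-}+\frac1{\lambda_+}\Big)+\frac2{\sqrt{\lambda_-\lambda_+}}>1. \tag{1.3}$$

It suffices that both ratios be less than $3+\sqrt5=5.236\ldots$, or that one of them be at most $\varphi$. Neither constant can be increased.

In section five we treat the other two scalar theorems of [10]. For the modified method the exact condition is $1/\lambda_-+1/\lambda_+>1$, which is strictly more restrictive than (1.3). For slopes of opposite signs, no amount of oscillation is admissible independently of the relative size of the slopes.

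## 2. Some properties of lateral slopes

Let $F$ be Lipschitz near a zero $x^*$. Define

$$\partial^+F(x^*)=\Big[\liminf_{x,y\downarrow x^*}\delta F(x,y),\ \limsup_{x,y\downarrow x^*}\delta F(x,y)\Big],$$

where $x\neq y$, and define $\partial^-F(x^*)$ in the same way with $x,y\uparrow x^*$. The convex hull of these intervals is the generalized derivative $\partial F(x^*)$ of Clarke [5]. If $F$ is semismooth at $x^*$, both intervals are points [10, Lemma 2.3].

Fix intervals $I_\pm=[\ell_\pm,L_\pm]\subset(0,\infty)$ and write

$$\lambda_\pm=\frac{L_\pm}{\ell_\pm},\quad \ell=\min\ell_\pm,\quad m=\max\ell_\pm,\quad L=\max L_\pm,\quad I_\pm^\eta=[\ell_\pm-\eta,L_\pm+\eta].$$

We use a local and a global class of functions.

- $\mathcal F(I_-,I_+)$ consists of the functions that are Lipschitz near a zero $x^*$ and satisfy $\partial^\pm F(x^*)\subseteq I_\pm$.
- $\mathcal G(I_-,I_+)$ consists of the functions on $\mathbb R$ with a zero $x^*$ such that $\delta F(x,y)\in I_+$ for $x,y\ge x^*$ and $\delta F(x,y)\in I_-$ for $x,y\le x^*$.

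All divided differences of a function in $\mathcal G(I_-,I_+)$ lie in $[\ell,L]$. For $0<\eta<\ell$, every function in $\mathcal F(I_-,I_+)$ agrees near $x^*$ with one in $\mathcal G(I_-^\eta,I_+^\eta)$, obtained by affine extension. We call this replacement *localization*. Passing from $F(x)$ to $-F(-x)$ interchanges the two sides and respects (1.1) and (1.2).

The iteration starts from distinct points $x^{-1},x^0$ and stops if $F(x^k)=0$ for some $k\ge0$. Finite termination counts as superlinear convergence. Put

$$f_k=F(x^k),\qquad s_k=\delta F(x^k,x^{k-1}),\qquad r_k=f_{k+1}/f_k .$$

**Lemma 2.1** *Let $F$ be strictly increasing on $\mathbb R$ with zero $x^*$. Then the iteration is well defined, and until it stops*

$$r_k=1-\frac{s_{k+1}}{s_k}, \tag{2.1}$$

$$x^{k+2}=x^k-\frac{f_k}{s_{k+1}},\qquad r_kr_{k+1}=1-\frac{\delta F(x^{k+2},x^k)}{s_{k+1}}, \tag{2.2}$$

$$x^{k+1}-x^*=\Big(1-\frac{\delta F(x^k,x^*)}{s_k}\Big)(x^k-x^*). \tag{2.3}$$

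*Proof.* If $f_k\ne0$, then $x^{k+1}\ne x^k$, so $s_{k+1}>0$. Substituting (1.1) in $f_{k+1}=f_k+s_{k+1}(x^{k+1}-x^k)$ gives (2.1). The line that determines $x^{k+2}$ has slope $s_{k+1}$ and passes through $(x^k,f_k)$, which gives (2.2). Finally, (2.3) is a rearrangement of (1.1). □

With $t_+=\max\{t,0\}$, define

$$\rho_\pm=\max_{u\ge m}\ \min\Big\{\Big(\frac u{\ell_\pm}-1\Big)\Big(1-\frac{\ell_\mp}u\Big),\ L_\mp\Big(\frac1u-\frac1{L_\pm}\Big)_+\Big\},\qquad \Gamma=\rho_+\rho_- . \tag{2.4}$$

The first expression in the minimum increases from zero, and the second is nonincreasing. Hence $\rho_\pm=0$ if $L_\pm\le m$. Otherwise the maximum is attained at the unique $u_\pm\in(m,L_\pm)$ at which the two expressions agree, and $u_\pm$ is a root of a quadratic equation.

The number $\Gamma$ depends continuously on the four endpoints and vanishes when both intervals are points. Consequently,

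$$\text{if }\Gamma\ge1,\text{ then }L_-\text{ and }L_+\text{ can be lowered so that }\Gamma=1. \tag{2.5}$$

**Lemma 2.2** *We have $\Gamma=1$ if and only if there are $c_-,c_+>1$ such that*

$$\frac{c_+}{\lambda_+}+\frac{c_-}{\lambda_-}=1, \tag{2.6}$$

$$(c_++c_--1)\ell_-=c_+(c_+-1)\ell_+,\qquad (c_++c_--1)\ell_+=c_-(c_--1)\ell_- . \tag{2.7}$$

*Proof.* If $\Gamma=1$, both $\rho_\pm$ are positive, and

$$\frac1{u_\pm}=\frac1{L_\pm}+\frac{\rho_\pm}{L_\mp},\qquad \rho_\pm u_\pm=\Big(\frac{u_\pm}{\ell_\pm}-1\Big)(u_\pm-\ell_\mp). \tag{2.8}$$

The first pair of equations and $\rho_+\rho_-=1$ give $\rho_\pm u_\pm=u_\mp$. With $c_\pm=u_\pm/\ell_\pm$, equations (2.8) become (2.6) and (2.7).

Conversely, given $c_\pm$, set $u_\pm=c_\pm\ell_\pm$. Then (2.7) reads $u_\mp=(c_\pm-1)(u_\pm-\ell_\mp)$, so $u_\pm>m$. By this identity and (2.6), both expressions in the definition of $\rho_\pm$ equal $u_\mp/u_\pm$ at $u=u_\pm$. Hence $\rho_\pm=u_\mp/u_\pm$ and $\Gamma=1$. □

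## 3. Convergence of the classical secant method

**Theorem 3.1** *Suppose that $\Gamma<1$. There are $C>0$ and $\theta\in(0,1)$, depending only on $I_\pm$, such that*

$$|x^k-x^*|\le C\theta^k|x^0-x^*|,\qquad k\ge0, \tag{3.1}$$

*in each of the following cases:*

*(i) $F\in\mathcal G(I_-,I_+)$ and the starting points are arbitrary;*

*(ii) $F\in\mathcal F(I_-,I_+)$ and the starting points are sufficiently close to $x^*$.*

*Proof.* Consider (i), with $x^*=0$. Only nonzero iterates need to be estimated. Call $k$ an *anchor* if $s_k\ge\ell_\sigma$, where $\sigma$ is the sign of $x^k$. This holds whenever $x^{k-1}$ and $x^k$ have the same sign.

One of the indices $0,1$ is an anchor. Indeed, suppose that $x^0$ has sign $\sigma$ and $s_0<\ell_\sigma$. Then $\ell=\ell_{-\sigma}$. Either $x^1$ has the sign of $x^0$, or it has sign $-\sigma$ and $s_1\ge\ell_{-\sigma}$.

Let $k$ be an anchor. By symmetry assume $x^k>0$. There are three cases.

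(a) $x^{k+1}>0$. Then $k+1$ is an anchor, and (2.1) gives $0<f_{k+1}\le(1-\ell/L)f_k$.

(b) $x^{k+1}<0<x^{k+2}$. Since $r_k,r_{k+1}<0$, (2.1) gives $s_{k+2}>s_{k+1}>s_k\ge\ell_+$. Thus $k+2$ is an anchor, and (2.2) gives $0<f_{k+2}\le(1-\ell/L)f_k$.

(c) $x^{k+1}<0$ and $x^{k+2}<0$. Then $k+2$ is an anchor. Put $u=s_{k+1}$ and $\rho=|f_{k+2}|/f_k$. Since $r_k<0<r_{k+1}$, we have $u>s_k\ge\ell_+$ and $u>s_{k+2}\ge\ell_-$. Hence $u>m$ and

$$\rho=\Big(\frac u{s_k}-1\Big)\Big(1-\frac{s_{k+2}}u\Big)\le\Big(\frac u{\ell_+}-1\Big)\Big(1-\frac{\ell_-}u\Big).$$

On the other hand, by (2.2),

$$\frac{f_k}u=x^k+|x^{k+2}|\ge\frac{f_k}{L_+}+\frac{\rho f_k}{L_-}.$$

These two inequalities and (2.4) give $\rho\le\rho_+$.

Since $\rho_+\rho_-<1$, we can choose $w_\pm>0$ with $\rho_+w_-<w_+$ and $\rho_-w_+<w_-$. Let $W_k=w_\sigma|f_k|$, where $\sigma$ is the sign of $x^k$. By (a)–(c), every anchor is followed within two steps by an anchor at which $W$ has been multiplied by at most a fixed factor less than one. Moreover, $|r_k|\le L/\ell$ and $\ell|x^k|\le|f_k|\le L|x^k|$ for all $k$. This proves (3.1).

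For (ii), choose $\eta$ so small that $\Gamma<1$ also holds for $I_\pm^\eta$, and apply (i) to a localization of $F$. By (3.1), iterates that start close enough to $x^*$ remain in the region where the two functions agree. □

The next theorem gives the exact extent to which semismoothness is needed for R-superlinear convergence.

**Theorem 3.2** *The following statements are equivalent.*

*(i) $\min\{L_-,L_+\}=\min\{\ell_-,\ell_+\}$.*

*(ii) For every $F\in\mathcal F(I_-,I_+)$ and all starting points sufficiently close to $x^*$, the secant method converges R-superlinearly to $x^*$.*

*The equivalence remains true if the starting points in (ii) are required to satisfy (1.2).*

*Proof.* Assume (i). By symmetry we may take $\ell_+=L_+=\ell$, and we let $x^*=0$. Then $\rho_+=0$, so the iterates converge by Theorem 3.1. Suppose that they do not terminate. After localization, $s_k\in[\ell/2,2L]$ for all $k$, so the $r_k$ are bounded. Also $\liminf s_k\ge\ell$.

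We first show that

$$\min\{|r_k|,|r_{k+1}|\}=o(1)\quad\text{along the indices with }x^k>0. \tag{3.2}$$

Along these indices $\delta F(x^k,0)\to\ell$, so (2.3) gives $x^{k+1}/x^k\ge-o(1)$. If $x^{k+1}<0$, it follows that $r_k=o(1)$. If $x^{k+1}>0$, then both $s_{k+1}$ and $\delta F(x^{k+1},0)$ equal $\ell+o(1)$, and (2.3) gives $r_{k+1}=o(1)$.

Let $P_N$ be the number of positive iterates among $x^0,\dots,x^N$. At most $2P_N$ indices $k<N$ have $x^k>0$ or $x^{k+1}>0$. The remaining indices form at most $P_N+1$ runs of consecutive integers. On each run $0<r_k\le\log(s_k/s_{k+1})$, so the sum of the $r_k$ over the run is at most $\log(4L/\ell)$. Therefore

$$\sum_{k<N}|r_k|=O(P_N+1). \tag{3.3}$$

Consider a subsequence on which $P_N/N$ has a limit $\beta$. If $\beta=0$, then (3.3) and the arithmetic–geometric mean inequality give $|f_N/f_0|^{1/N}\to0$. If $\beta>0$, then by (3.2), for each $t\in(0,1)$, at least $P_N/2-O(1)$ of the numbers $|r_0|,\dots,|r_{N-1}|$ are less than $t$. Their geometric mean then has upper limit $O(t^{\beta/2})$, and so it again tends to zero. Every subsequence contains one of these two kinds, which proves (ii).

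Now suppose that (i) fails. By symmetry and scaling we may assume $\ell=\ell_+=1$, $L_+>1$ and $b:=L_->1$. For small $e>0$ put

$$y=\frac{b-1-e}{1+e+be},$$

and let $\omega$ be the positive root of

$$\omega(y+\omega+b+e)=e(b-1)y. \tag{3.4}$$

Set $p=ey/\omega=(y+\omega+b+e)/(b-1)$. Then $p>1$, and $p\omega=ey<1$ for small $e$. Define

$$F(x)=bx\quad(x\le0),\qquad F(x)=x+e\omega^j\quad(\omega^j\le x\le p\omega^j,\ j\in\mathbb Z),$$

and interpolate linearly in the gaps. The slope in the gaps is $1+e(1-\omega)/(1-ey)$, which lies in $I_+$ for small $e$. Thus $F\in\mathcal F(I_-,I_+)$.

If $x^0=\omega^j$ and $x^{-1}\in(\omega^j,p\omega^j]$, then direct calculation and (3.4) give

$$x^1=-e\omega^j,\qquad x^2=ey\omega^j=p\omega^{j+1},\qquad x^3=\frac{e((b-1)y-\omega)}{y+\omega+b}\,\omega^j=\omega^{j+1}.$$

By induction $x^{3i}=\omega^{i+j}$, so the convergence is not R-superlinear. For all large $j$, rule (1.2) with $x^0=\omega^j$ produces such a starting pair. □

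## 4. Failure from almost every start

We now show that Theorem 3.1 is sharp. In the two lemmas below we assume that $\Gamma=1$ and, by symmetry, that $\ell_+=m$. Since $L_\pm>m$, the slope $m$ belongs to both intervals.

Call $G:\mathbb R\to\mathbb R$ *tame* if it is $C^\infty$, satisfies $\ell/2\le G'\le2L$, and equals $m(x-z)$ near its zero $z$. For $0<\eta\le\ell/2$, an *$\eta$-block* is a tame function $T$ such that

- $T(x)=mx$ for all large $|x|$;
- $T'\in I_-^\eta$ to the left of the zero of $T$, and $T'\in I_+^\eta$ to its right.

Note that the iterates after $x^k$ are determined by $x^k$, $s_k$ and the function.

**Lemma 4.1** *For each $\eta\in(0,\ell/2]$ there are an $\eta$-block $T$, a number $\tau>0$ and a compact set $D$ not containing the zero of $T$ with the following property. The secant iteration for $T$, continued from $x^k=0$ with any slope $s_k$ satisfying $|s_k-m|<\tau$, remains in $D$.*

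*Proof.* Take $c_\pm$ from Lemma 2.2 and put

$$p=c_+/\lambda_+,\qquad q=c_-/\lambda_-,\qquad \bar p=c_--q,\qquad \bar q=c_+-p .$$

Then $p+q=1$ and $-\bar q<-q<0<p<\bar p$. The lines

$$\Lambda_+(x)=\ell_+(x+\bar q),\qquad \Lambda_-(x)=\ell_-(x-\bar p)$$

satisfy $\Lambda_+(p)=L_+p$ and $\Lambda_-(-q)=-L_-q$.

Any function that equals $\Lambda_+$ at $p,\bar p$ and $\Lambda_-$ at $-q,-\bar q$ has the secant cycle

$$\bar p,\quad p,\quad -\bar q,\quad -q,\quad \bar p,\quad p,\ \dots \tag{4.1}$$

Indeed, two points on $\Lambda_+$ produce its zero $-\bar q$. Next, by (2.7),

$$\frac{|\Lambda_-(-\bar q)|}{\Lambda_+(p)}=\frac{\ell_-(c_++c_--1)}{\ell_+c_+}=c_+-1 .$$

Since $p+\bar q=c_+$, the chord over $[-\bar q,p]$ vanishes at $p-1=-q$. The other two steps are symmetric.

For small $\gamma\in(0,\min\{p,q\})$ there is a $C^\infty$ function $H$ with $H'(x)\in I_\pm^\eta$ for $\pm x>0$ and

$$H(x)=\begin{cases}mx&\text{near }0,\\ \Lambda_+(x)&\text{on }[p-\gamma,\bar p+\gamma],\\ \Lambda_-(x)&\text{on }[-\bar q-\gamma,-q+\gamma],\\ m(x-p)&\text{for large }|x|.\end{cases}$$

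To see this, note that two affine pieces with slopes in an interval can be joined smoothly, with derivative in that interval, whenever the required mean slope lies in its interior. On the two inner gaps the mean slopes tend to $L_\pm$ as $\gamma$ and the linear piece at $0$ shrink. On the two outer gaps they tend to $m$ as the gaps become long. These limits are interior to the respective intervals $I_\pm^\eta$.

Run the iteration for $H$ from $x^k=p$. If $s_k=m=\ell_+$, the next two points are $-\bar q$ and $-q$. By continuity there is $\tau>0$ such that $|s_k-m|<\tau$ implies

$$|x^{k+1}+\bar q|<\gamma,\qquad |x^{k+2}+q|<\gamma .$$

Both points then lie on $\Lambda_-$, so $x^{k+3}=\bar p$. With $P=\Lambda_+(\bar p)>0$ we have $x^{k+4}=\psi(x^{k+2})$, where

$$\psi(x)=\bar p-\frac{P(\bar p-x)}{P+\ell_-(\bar p-x)},\qquad \psi'(x)=\Big(\frac P{P+\ell_-(\bar p-x)}\Big)^2\in(0,1)\quad(x<\bar p).$$

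By (4.1), $\psi(-q)=p$. Hence $|x^{k+4}-p|<\gamma$. The symmetric argument gives $x^{k+5}=-\bar q$ and $|x^{k+6}+q|<\gamma$, and we may continue by induction. All these iterates stay within $\gamma$ of the cycle. The function $T(x)=H(x+p)$ therefore has the required properties. □

We must now lead almost all orbits into such traps. A *start* is either a pair $(x^{-1},x^0)$ of distinct numbers, or a single number $x^0$ completed by (1.2). Fix a probability measure $\mu$ on the disjoint union of these two sets, equivalent to Lebesgue measure on each. The *orbit* of a start consists of $x^{-1},x^0,x^1,\dots$. If a function is changed only on a set $N$ that contains neither starting point, the orbit is unchanged up to and including its first point in $N$.

**Lemma 4.2** *Let $G$ be tame, with $G(x)=m(x-z)$ on an open interval $J\ni z$, and let $0<\eta\le\ell/2$. There are a tame function $\widetilde G$, equal to $G$ outside $J$, and an open interval $\widetilde J\subset J$ containing its zero $\tilde z$, such that*

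*(i) $\widetilde G'(x)\in I_\pm^\eta$ for $x\in J$ with $\pm(x-\tilde z)>0$;*

*(ii) the starts whose $\widetilde G$-orbits meet $\widetilde J$ form a set of measure less than $\eta$.*

*Proof.* Put $K=4L/\ell$. For any tame function with zero $z$, (2.3) gives

$$|x^{k+1}-z|\le K|x^k-z|. \tag{4.2}$$

If $x^k$ is close enough to $z$, both $x^k$ and $x^{k+1}$ therefore lie on the linear piece, and the iteration terminates. So no orbit has points different from $z$ arbitrarily close to $z$. By continuity of $\mu$ along decreasing sets,

$$\mu\{\text{starts whose orbit has a point with }0<|x-z|\le h\}\to0\quad\text{as }h\downarrow0. \tag{4.3}$$

To *insert* a block $T$ at $z$ with scale $h$ means to replace the linear piece $m(x-z)$ by $hT((x-z)/h)$. For small $h$ this gives a tame function and changes values only in an arbitrarily small neighborhood of $z$. We make two insertions.

*First insertion.* This ensures that most orbits which reach the zero do so along a line of slope $m$. By (4.3), choose a closed interval $N_1\subset J$ centered at $z$ such that, outside a set $E_1$ of starts with $\mu(E_1)<\eta/2$, the $G$-orbit avoids $N_1\setminus\{z\}$. Include in $E_1$ the null set of starts with $x^0=z$ or $x^{-1}=z$. (Under (1.2) these two conditions are equivalent.)

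Let $\chi$ be smooth, compactly supported and equal to one on $[-1,1]$. Choose $R>K+1$ so large that the derivative of

$$T_1(x)=m\big(x-\chi(x/R)\big)$$

is everywhere within $\eta$ of $m$. Insert $T_1$ at $z$, with scale $h$ so small that the change takes place inside $N_1$. The new function $G_1$ has zero $z_1=z+h$ and equals $m(x-z_1)$ on $J_1=(z-Rh,z+Rh)\subset N_1$.

For a start outside $E_1$, the $G_1$-orbit either avoids $N_1$ or first enters it at a point $x^k=z$. In the latter case (4.2) gives $x^{k+1}\in J_1$, so $x^{k+1}=z_1$ or $x^{k+2}=z_1$. Thus, for starts outside $E_1$, the point $z_1$ can be reached only from a point of $J_1$.

*Second insertion.* By (4.3) applied to $G_1$, choose $N_2=[z_1-d,z_1+d]\subset J_1$ such that, outside a set $E_2$ with $\mu(E_2)<\eta/2$, the $G_1$-orbit avoids $N_2\setminus\{z_1\}$. Insert the block $T$ of Lemma 4.1 at $z_1$ to obtain $\widetilde G$. Take the scale $h'$ so small that $h'|T(0)|<\tau d$ and that the interior of $N_2$ contains the changed region, the new zero $\tilde z$ and the set $z_1+h'D$. Property (i) holds by construction, since $m\in I_-\cap I_+$.

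For a start outside $E_1\cup E_2$, the $\widetilde G$-orbit either avoids $N_2$ or first enters it at $x^k=z_1$, coming from $x^{k-1}\in J_1\setminus N_2$. In the latter case

$$|s_k-m|=\frac{h'|T(0)|}{|x^{k-1}-z_1|}<\tau .$$

The iteration (1.1) commutes with the rescaling, so by Lemma 4.1 the rest of the orbit lies in $z_1+h'D$. Any open interval $\widetilde J\subset N_2$ that contains $\tilde z$ and misses $z_1+h'D$ satisfies (ii). □

**Theorem 4.3** *Suppose that $\Gamma\ge1$, and fix $\varepsilon>0$ and $\eta>0$. There is a strictly increasing Lipschitz function $F\in\mathcal F(I_-,I_+)$ on $\mathbb R$, of class $C^\infty$ except at its zero $x^*$, with $F'(x)\in I_\pm^\eta$ for $\pm(x-x^*)>0$, such that*

$$\inf_k|x^k-x^*|>0$$

*for almost every starting pair in $\mathbb R^2$, and also for almost every $x^0\in\mathbb R$ when rule (1.2) is used.*

*Proof.* By (2.5) and symmetry we may assume $\Gamma=1$ and $\ell_+=m$. We may also assume $\eta\le\ell/2$.

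Start with $F_1(x)=mx$ and $U_1=(-1,1)$. Given $F_j$ and $U_j$, apply Lemma 4.2 with $\eta/j$ in place of $\eta$ to obtain $F_{j+1}$ and $U_{j+1}$. Shrink $U_{j+1}$ around the zero of $F_{j+1}$ so that $F_{j+1}$ is affine on it, its closure lies in $U_j$, and its length is at most half that of $U_j$.

The intervals $U_j$ have exactly one common point $x^*$. The functions $F_j$ converge uniformly to a function $F$ with $F(x^*)=0$ and divided differences in $[\ell/2,2L]$. Moreover $F=F_j$ outside $U_j$, so $F$ is smooth away from $x^*$.

Both $x^*$ and the zero of $F_{j+1}$ lie in $U_{j+1}$. Hence Lemma 4.2(i) gives $F'(x)\in I_\pm^{\eta/j}$ for $x\in U_j\setminus U_{j+1}$ with $\pm(x-x^*)>0$. Outside $U_1$ we have $F'=m$. This proves the bounds on $F'$ and the inclusions $\partial^\pm F(x^*)\subseteq I_\pm$.

An $F_{j+1}$-orbit that avoids $U_{j+1}$ is also an $F$-orbit, and it stays at a positive distance from $x^*$. The starts with $\inf_k|x^k-x^*|=0$ therefore have measure at most $\eta/j$ for every $j$. □

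Say that the secant method is *locally convergent on* a class if, for every function in the class, it converges to $x^*$ from all starting points sufficiently close to $x^*$. By Theorems 3.1 and 4.3, it is locally convergent on $\mathcal F(I_-,I_+)$ if and only if $\Gamma<1$.

The convergence theorem [10, Theorem 3.2] allows any ratio between the two positive lateral derivatives. The next result determines how much oscillation is compatible with this feature.

**Corollary 4.4** *Let $\lambda_-,\lambda_+\ge1$. The secant method is locally convergent on $\mathcal F([\ell_-,\lambda_-\ell_-],[\ell_+,\lambda_+\ell_+])$ for all $\ell_-,\ell_+>0$ if and only if (1.3) holds.*

*Proof.* For $c_\pm>1$ put $S=c_++c_--1$ and $A=(c_+-1)(c_--1)$, so that $c_+c_-=A+S$. Equations (2.7) have a positive solution $\ell_\pm$ if and only if $S^2=A(A+S)$, that is, $S=\varphi A$. Since

$$(c_+-\varphi)(c_--\varphi)=A-S/\varphi+1,$$

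this means $(c_+-\varphi)(c_--\varphi)=1$. Both factors exceed $-1$, so both are positive. The admissible pairs are therefore $c_+=\varphi+t$ and $c_-=\varphi+1/t$ with $t>0$.

As $t$ varies, the left side of (2.6) ranges over $[\Phi(\lambda_-,\lambda_+),\infty)$. By Lemma 2.2, intervals with ratios $\lambda_\pm$ and $\Gamma=1$ exist if and only if $\Phi(\lambda_-,\lambda_+)\le1$.

Finally, if $\Gamma\ge1$ for some intervals with these ratios, then (2.5) gives ratios $\lambda'_\pm\le\lambda_\pm$ with $\Gamma=1$. Hence $\Phi(\lambda_-,\lambda_+)\le\Phi(\lambda'_-,\lambda'_+)\le1$. □

If $\lambda_+\le\varphi$, then (1.3) holds for every $\lambda_-$. If $\lambda_+>\varphi$, it fails for large $\lambda_-$. For equal ratios we have $\Phi(\kappa,\kappa)=(3+\sqrt5)/\kappa$, which leads to the following statement.

**Corollary 4.5** *Let $\kappa\ge1$ and $\kappa_*=3+\sqrt5$.*

*(i) The secant method is locally convergent on the class of Lipschitz functions with $\partial F(x^*)\subseteq[1,\kappa]$ if and only if $\kappa<\kappa_*$.*

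*(ii) It converges from all starting pairs, for all functions on $\mathbb R$ with divided differences in $[1,\kappa]$, if and only if $\kappa<\kappa_*$.*

*(iii) If $\kappa>\kappa_*$, there is a function as in (ii) for which it fails to converge to the zero from almost every starting pair.*

*Proof.* Let $I_\pm=[1,\kappa]$. If $\kappa<\kappa_*$, then $\Gamma<1$ by Corollary 4.4, and Theorem 3.1 applies. If $\kappa=\kappa_*=2\varphi^2$, then $c_\pm=\varphi^2$ satisfy (2.6) and (2.7), so $\Gamma=1$. Theorem 4.3 now completes (i). Applied to $I_\pm=[1+\eta,(1+\eta)\kappa_*]$ with small $\eta$, it also gives (iii).

To complete (ii), consider

$$F(x)=\begin{cases}(3+\sqrt5)\,x,&|x|\le1,\\ x+(2+\sqrt5)\operatorname{sign}x,&|x|>1.\end{cases}$$

Its slopes are $1$ and $\kappa_*$, and it has the secant cycle $2+\sqrt5,\ 1,\ -2-\sqrt5,\ -1$. This is (4.1) multiplied by two. Up to scaling it is the configuration used in [4]. □

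## 5. The modified method and slopes of opposite signs

Both results of this section use the following construction. Given $0<s\le M$ and $a>0$, put $p_j=a2^{-j}$. For large $j$, change the function $Mx$ on the interval $|x-p_j|\le p_j^{3/2}$ as follows. Set it equal to $Mp_j+s(x-p_j)$ for $|x-p_j|\le p_j^{7/4}$, and interpolate linearly on the rest of the interval. Denote the result by $V_{M,s,a}$.

The interpolating slopes tend to $M$, so $\partial^+V_{M,s,a}(0)=[s,M]$. For large $j$, a secant step from $p_j$ with a second point $p_j+O(p_j^2)$ produces

$$-(M/s-1)\,p_j. \tag{5.1}$$

The modified secant method [10, Algorithm 4.2] is

$$x^{k+1}=x^k-\frac{F(x^k)}{\delta F(x^k,y^k)},\qquad y^k=x^k+\varepsilon|F(x^k)|F(x^k). \tag{5.2}$$

**Theorem 5.1** *Method (5.2) is locally convergent on $\mathcal F(I_-,I_+)$ if and only if $1/\lambda_-+1/\lambda_+>1$.*

*Proof.* Let $x^*=0$. The condition is equivalent to $(\lambda_--1)(\lambda_+-1)<1$. Suppose that it holds. After localization with a slight enlargement of the intervals, we may assume $F\in\mathcal G(I_-,I_+)$. Near zero, $x^k$ and $y^k$ have the same sign $\sigma$, so

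$$1-\lambda_\sigma\le x^{k+1}/x^k\le1-1/\lambda_\sigma .$$

Choose $w_\pm>0$ with $(\lambda_\pm-1)w_\mp<w_\pm$. Then each step multiplies $w_\sigma|x^k|$ by at most a fixed factor less than one.

If the condition fails, choose $s\in[\ell_-,L_-)$ with $(\lambda_+-1)(L_-/s-1)=1$. Let $F(x)=V_{L_+,\ell_+,1}(x)$ for $x\ge0$ and $F(x)=-V_{L_-,s,\lambda_+-1}(-x)$ for $x<0$. By (5.1), the iterates from $x^0=2^{-j}$ alternate between $2^{-j}$ and $-(\lambda_+-1)2^{-j}$ for every large $j$. □

We finally consider the situation of [10, Theorem 3.3]. Put

$$\vartheta_\pm=(\lambda_\pm-1)\,L_\mp/L_\pm .$$

**Theorem 5.2** *The following statements are equivalent.*

*(i) $\vartheta_-<1$ and $\vartheta_+<1$.*

*(ii) For every $F$ that is Lipschitz near a zero $x^*$, with $\partial^+F(x^*)\subseteq I_+$ and $\partial^-F(x^*)\subseteq-I_-$, the method (1.1), (1.2) is well defined and converges to $x^*$ from every $x^0$ sufficiently close to $x^*$.*

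*Proof.* Assume (i) and let $x^*=0$. By localization we may assume that the slope bounds hold on the two closed half-lines. Then $F(x)>0$ for $x\ne0$. For small $x^0\neq0$, the two starting points have the same sign.

Suppose that $x^{k-1}$ and $x^k$ have the same sign, say positive. Let $x$ be the one closer to zero and put $W=F(x)$. Then $x^{k+1}=x-W/s_k$. If $x^{k+1}\ge0$, then $f_{k+1}\le(1-1/\lambda_+)W$. Otherwise

$$f_{k+1}\le L_-\Big(\frac W{\ell_+}-\frac W{L_+}\Big)=\vartheta_+W\le\vartheta_+f_k .$$

In this case the next step is defined, and

$$0<x^{k+1}-x^{k+2}=\frac{(x^k-x^{k+1})f_{k+1}}{f_k-f_{k+1}}\le\frac{2f_{k+1}}{\ell(1-\vartheta_+)} .$$

Thus, unless the iteration terminates, within two steps we again have consecutive points of the same sign. The smaller of their function values is at most a fixed fraction of $W$, and the new iterates are $O(W)$. The iterates therefore remain near zero and converge to it.

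If (i) fails, say $\vartheta_+\ge1$, choose $s\in[\ell_+,L_+)$ with $L_-(L_+/s-1)=L_+$. Let $F(x)=V_{L_+,s,1}(x)$ for $x\ge0$ and $F(x)=-L_-x$ for $x<0$. For $x^0=2^{-j}$ with $j$ large, (5.1) gives $x^1<0$ and $F(x^1)=F(x^0)$. Hence $x^2$ is not defined. The case $\vartheta_-\ge1$ is obtained by reflecting this function. □

## 6. Final remarks

For each of the three scalar convergence theorems of [10], we have found the exact intervals of lateral slopes for which local convergence persists. The modified method has the better efficiency bound in [10] when the lateral derivatives have the same sign, but it tolerates less oscillation. For equal intervals its critical ratio is $2$, whereas that of the classical method is $3+\sqrt5$. Corollary 4.5(ii) also identifies $3+\sqrt5$ as the critical condition number for global convergence of the Barzilai–Borwein method, without line search, on strongly convex functions of one variable with Lipschitz derivative.

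Our criteria are exact for classes of functions. An individual function may behave better than its class. We have not determined the best rate $\theta$ in Theorem 3.1, and all our results concern a single equation.
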